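\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\LARGE Gini Covariance Matrix beyond Elliptical\\[1ex]
Distributions: Sharp Bounds and a Converse}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip\textbf{Abbreviated Title: }{\Large Gini Covariance without Ellipticity}

\begin{center}
\bigskip\textbf{Abstract}
\end{center}

Dang, Sang and Weatherall found the eigenvectors and eigenvalues of the Gini covariance matrix (GCM) of an elliptical distribution. We extend their formula, with an optimal error term, to distributions that need only have a finite first moment. Suppose that the Gini mean differences of all projections agree with a Euclidean norm up to a relative error $\eps$. Then the formula holds in trace norm with relative error $O(\eps\log(1/\eps)/\log\log(1/\eps))$, uniformly in the dimension and the scatter matrix, and this order is attained. More precisely, we determine the worst error up to absolute constants as a joint function of $\eps$, the dimension and a lower bound on the effective rank. Conversely, the condition with $\eps=0$ is necessary for the GCM to give the correct eigenvectors under linear transformations, and this converse has a dimension-free quantitative form. Consequences are given for principal component analysis, sums of independent vectors and the sample GCM.

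\section{Introduction}

The Gini mean difference (GMD) $\E|X_1-X_2|$ measures spread by the mean distance between two independent observations. Dang {\em et al.} (2016) introduced its matrix analogue, the Gini covariance matrix (GCM). Their main result, Theorem 2.1, says that under an elliptical distribution the GCM has the eigenvectors of the scatter matrix, and it expresses the eigenvalues as integrals over the sphere. This spectral formula justifies principal component analysis (PCA) by the GCM. It requires exact ellipticity, however, which is a severe restriction in high dimensions.

The corresponding theory for spatial signs is well developed; see Marden (1999), Taskinen {\em et al.} (2012) and the recent account by Feng (2026). D\"urre {\em et al.} (2016) proved that the eigenvalue map of the spatial sign covariance matrix is one-to-one, and noted that elliptical directions suffice for their results. Raymaekers and Rousseeuw (2019) treated general radial weights at elliptical distributions. Outside this family, eigenvectors are preserved under sign symmetry in the principal coordinates, and Li {\em et al.} (2019) matched the limiting spectral distributions of the sign covariance and shape matrices in a model built from independent components. Each of these results rests on an exact symmetry or independence assumption.

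In this paper we assume neither. We measure by a number $\eps$ how far the GMD of $u^TX$, as a function of $u$, is from a norm $\sqrt{u^T\Sigma u}$. We prove that the largest relative error of the spectral formula in trace norm, over distributions on $\R^d$ and matrices $\Sigma$ of effective rank at least $r$, is of exact order
\[
\eps\,\min\Big\{\sqrt d,\ 1+\frac{\log(e/\eps)}{\log\{r+\log(e/\eps)\}}\Big\}.
\]
Thus the error is almost linear in $\eps$ whatever the dimension. Elliptical distributions form a proper subfamily of the case $\eps=0$. We also show that the hypothesis is the right one: if the GCM has nearly the correct eigenvectors for all linear images of $X$, then $\eps$ is small, again independently of $d$.

The closest tools come from convex geometry, since the GMD of projections is the support function of a zonoid. Molchanov {\em et al.} (2014, Theorem 2) showed that the zonoid of a random vector determines the means of all its even one-homogeneous functions, and the sufficiency of $\eps=0$ already follows from their theorem. Bourgain and Lindenstrauss (1988) and Hug and Schneider (2002) proved H\"older stability for recovering a measure from its zonoid, with exponents and constants that deteriorate with $d$. The second moments of that measure are given by a classical linear formula, used for instance by Giannopoulos {\em et al.} (2000). This formula yields the term $\eps\sqrt d$ above, which is uninformative once $d>\eps^{-2}$. To our knowledge, the dimension-free trace norm bound, its sharpness and the two converses are new. The bound comes from Chebyshev interpolation with a remainder of constant sign, and the extremal examples are modelled on the equality case of Bernstein's inequality for polynomials.

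Section 2 contains the main bound and its sharpness. Section 3 gives the converses, Section 4 gives statistical consequences, and Section 5 concludes. The proofs are collected in the Appendix.

\section{Gini Covariance Matrix without Ellipticity}

\subsection{Gini Mean Difference of Projections}

Throughout, $d\ge2$ and $X$ has a distribution $F$ on $\R^d$ that has a finite first moment and is not a point mass. Let $D=X_1-X_2$ be the difference of two independent copies. The GCM and the GMD of projections are
\[
\Sigma_g=\Sigma_g(X)=\E\frac{DD^T}{\|D\|},\qquad h_F(u)=\E|u^TD|,
\]
where the quotient is zero at $D=0$. For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the spectral, Frobenius and trace norms. The matrix $\Sigma=V\Lambda V^T$ is positive definite, with eigenvalues $\lambda_i$, orthonormal eigenvectors $v_i$ and effective rank $r(\Sigma)=\tr\Sigma/\|\Sigma\|$. We write $G$ for a standard normal vector, $U=G/\|G\|$ and $\kappa=\sqrt{\pi/2}$. The letter $C$ denotes absolute constants.

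Up to normalization, the matrix in the formula of Dang {\em et al.} (2016) is
\begin{equation}\label{eq:Phi}
\Phi(\Sigma)=V\diag(\phi_1,\dots,\phi_d)V^T,\qquad
\phi_i=c_d\,\E\frac{\lambda_iU_i^2}{\sqrt{\sum_j\lambda_jU_j^2}},
\end{equation}
with $c_d=\kappa\E\|G\|=1/\E|U_1|$. Equivalently, $\Phi(\Sigma)=\kappa\E(YY^T/\|Y\|)$ for $Y=\Sigma^{1/2}G$.

\begin{definition}
The Gini defect of $F$ with respect to $\Sigma$ is
\[
\delta(F,\Sigma)=\sup_{u\ne0}\left|\frac{h_F(u)}{\sqrt{u^T\Sigma u}}-1\right|.
\]
\end{definition}

The defect is unchanged when $X$ and $\Sigma$ are replaced by $AX+b$ and $A\Sigma A^T$ with $A$ nonsingular. It involves only one scale measure of each projection, and the shapes of the projections may differ.

\begin{remark}\label{rem:ell}
Let $X=\mu+\Sigma_0^{1/2}Z$ with $Z$ spherical, and put $c(F)=\E\|Z_1-Z_2\|$. Then $h_F(u)=\{c(F)/c_d\}\sqrt{u^T\Sigma_0u}$, so the defect vanishes at $\Sigma=\{c(F)/c_d\}^2\Sigma_0$. Theorem 2.1 of Dang et al. (2016) is the statement that $\Sigma_g=\Phi(\Sigma)$ in this case.
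\end{remark}

A zero defect is strictly weaker than ellipticity, even of $X_1-X_2$.

\begin{proposition}\label{prop:ex}
For every $\Sigma$ there is an absolutely continuous $F$ with $\delta(F,\Sigma)=0$ for which neither $X$ nor $X_1-X_2$ is elliptical.
\end{proposition}

\subsection{The Spectral Formula and its Sharp Error}

For $0<\eps\le1$ and $1\le r\le d$, set
\[
K(d,r,\eps)=\min\Big\{\sqrt d,\ 1+\frac{\ell}{\log(r+\ell)}\Big\},\qquad \ell=\log(e/\eps).
\]
The next two theorems are our main result.

\begin{theorem}\label{thm:upper}
If $\delta(F,\Sigma)\le\eps$ with $0<\eps\le1$, then
\begin{equation}\label{eq:main}
\|\Sigma_g-\Phi(\Sigma)\|_1\le C\,\eps\,K(d,r(\Sigma),\eps)\,\|\Phi(\Sigma)\|_1 .
\end{equation}
In particular, $\Sigma_g=\Phi(\Sigma)$ whenever $\delta(F,\Sigma)=0$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $d\ge2$, $1\le r\le d$ and $0<\eps\le1$, there are a positive definite $\Sigma$ with $r(\Sigma)\ge r$ and a distribution $F$, with a density and moments of all orders, such that $\delta(F,\Sigma)\le\eps$ and
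\[
\|\Sigma_g-\Phi(\Sigma)\|_1\ge\frac{1}{1600}\,\eps\,K(d,r,\eps)\,\|\Phi(\Sigma)\|_1 .
\]
\end{theorem}

\begin{remark}
Taking the supremum over $d$ and $r$, the optimal dimension-free error is of order $\eps\log(1/\eps)/\log\log(1/\eps)$ as $\eps\to0$. Hence no bound $C\eps$ holds in general. The error is $O(\eps)$ if $d$ is bounded, and also if $r(\Sigma)\ge\eps^{-a}$ for a fixed $a>0$.
\end{remark}

\begin{remark}
The trace norm controls the whole spectrum. By the Lidskii--Mirsky inequality, the left side of \eqref{eq:main} bounds the sum of the absolute errors of all $d$ ordered eigenvalues in \eqref{eq:Phi}.
\end{remark}

\section{Necessity of the Condition}

A single GCM may share its eigenvectors with $\Sigma$ because of a coordinate symmetry, or by accident. In the elliptical model the agreement persists under linear maps. This persistence forces a zero defect, even when it is required only of one matrix entry and only for the maps that preserve $\Sigma$.

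\begin{theorem}\label{thm:char}
Fix $i,j$ with $\lambda_i\ne\lambda_j$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\delta(F,c\Sigma)=0$ for some $c>0$.
\item[(b)] For some $c>0$, $\Sigma_g(AX)=\Phi(cA\Sigma A^T)$ for all nonsingular $A$.
\item[(c)] $v_i^T\Sigma_g(AX)v_j=0$ for all $A$ with $A\Sigma A^T=\Sigma$.
\end{enumerate}
\end{theorem}

Two symmetric matrices have a common eigenbasis exactly when their commutator $[M,S]=MS-SM$ vanishes. Let $\vartheta$ be the least number such that
\begin{equation}\label{eq:theta}
\big\|[\Sigma_g(AX),A\Sigma A^T]\big\|_1\le\vartheta\,\|\Sigma_g(AX)\|_1\,\|A\Sigma A^T\|
\end{equation}
for all nonsingular $A$, and hence by continuity for all $d\times d$ matrices $A$. Replacing $S=A\Sigma A^T$ by $S-\|S\|I/2$ in the commutator shows that $\vartheta\le1$.

\begin{theorem}\label{thm:conv}
Let $\delta_*=\inf_{c>0}\delta(F,c\Sigma)$. Then
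\[
\delta_*\le C\vartheta\log(e/\vartheta)\qquad\text{and}\qquad \vartheta\le C\delta_*K(d,1,\delta_*),
\]
where each right side is read as zero when its argument is zero.
\end{theorem}

Thus, for every $F$ and in every dimension, the defect and the worst misalignment of eigenvectors agree up to a logarithmic factor.

\section{Principal Components and Estimation}

We first bound the loss from using the GCM for PCA. No eigenvalue gap is needed, and the bound is uniform in the number of components.

\begin{corollary}\label{cor:pca}
Let $\Pi$ and $\Pi_g$ be the orthogonal projections onto the spans of $q$ leading eigenvectors of $\Sigma$ and $\Sigma_g$, respectively. Under the assumption of Theorem \ref{thm:upper},
\[
0\le\frac{\tr(\Pi\Sigma)-\tr(\Pi_g\Sigma)}{\tr\Sigma}\le C\eps\min\{\sqrt q,\ K(d,r(\Sigma),\eps)\}.
\]
\end{corollary}

The defect can be bounded by univariate arguments. For sums of independent vectors, this gives the spectral formula even when $d$ is far too large for a multivariate normal approximation.

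\begin{corollary}\label{cor:sum}
Let $X$ be a sum of $N\ge2$ independent copies of a centered vector $\xi$ with nonsingular covariance, and suppose that $\E|u^T\xi|^3\le\beta\{\E(u^T\xi)^2\}^{3/2}$ for all $u$. For $\Sigma=(4/\pi)\Cov(X)$ we have $\delta(F,\Sigma)\le4\beta/\sqrt N$. If this bound is at most one, then
\[
\|\Sigma_g-\Phi(\Sigma)\|_1\le C\beta N^{-1/2}\log N\;\|\Phi(\Sigma)\|_1 .
\]
\end{corollary}

Theorem \ref{thm:upper} also applies to empirical distributions. For a sample $X_1,\dots,X_n$ from $F$, let $\hat\Sigma_g(A)$ be the average of $zz^T/\|z\|$ over $z=A(X_i-X_j)$, $i<j$. The next bound is uniform in $A$, so it allows transformations chosen from the data, as in the transformation-retransformation technique.

\begin{corollary}\label{cor:sample}
Suppose that $F$ has a finite second moment, $n\ge2$, $0<\alpha<1$ and
\[
\eps:=\delta(F,\Sigma)+\frac{10}{\alpha}\sqrt{\frac{\tr\{\Sigma^{-1}\Cov(X)\}}{n}}\le1 .
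\]
With probability at least $1-\alpha$, inequality \eqref{eq:main} holds with $\hat\Sigma_g(A)$ and $A\Sigma A^T$ in place of $\Sigma_g$ and $\Sigma$, simultaneously for all nonsingular $A$.
\end{corollary}

\section{Conclusion}

The spectral formula for the GCM is governed by the GMD of projections. It holds for all linear images of $X$ exactly when this function is the Euclidean norm defined by $\Sigma$. Otherwise its worst error has order $\eps K(d,r,\eps)$, which stays almost linear in the defect as the dimension grows. Our sharpness statement concerns the class of matrices with effective rank at least $r$. We have not determined the optimal error for each individual $\Sigma$, nor the best logarithmic factors in Theorem \ref{thm:conv}.

\section{Appendix}

\noindent{\bf Proof of Proposition \ref{prop:ex}}. By affine invariance it suffices to find an example with $h_F$ constant on the unit sphere. Let $\chi_0$ be the characteristic function of the spherical $t$ distribution with $\nu>1$ degrees of freedom. It is positive, smooth away from the origin and strictly decreasing in $\|\xi\|$. Put $\psi(\xi)=a(\xi/\|\xi\|)b(\|\xi\|)$, where $a$ is real, smooth, even and nonconstant, and $b\in C_c^\infty(0,\infty)$ is real and nonzero with $\int b(t)t^{-2}dt=0$.

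For small $\eta>0$ let $\chi=(\chi_0^2+\eta\psi)^{1/2}$. The function $\chi-\chi_0$ is smooth and even, it is supported in a fixed compact set avoiding the origin, and each of its derivatives is $O(\eta)$. Its inverse Fourier transform is therefore real, has integral zero, and is $O(\eta)(1+\|x\|)^{-d-\nu}$. So for small $\eta$, $\chi$ is the characteristic function of a density between one half and twice the $t$ density. For this distribution $D$ has characteristic function $\chi_0^2+\eta\psi$, and for unit $u$,
\[
h_F(u)=\frac2\pi\int_0^\infty\frac{1-\chi_0^2(tu)-\eta a(u)b(t)}{t^2}\,dt
\]
does not depend on $u$. Near the origin $\chi_0^2+\eta\psi$ is radial and strictly decreasing, so $D$ would be spherical if it were elliptical. But $\psi$ is not radial. Hence $D$ is not elliptical, and neither is $X$. \hfill$\square$

\vspace{2ex}
We need two lemmas for Theorem \ref{thm:upper}. Write
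\[
\Delta=\Sigma_g-\Phi(\Sigma),\qquad \tau=\tr\Phi(\Sigma)=\|\Phi(\Sigma)\|_1,\qquad Y=\Sigma^{1/2}G,\qquad D_0=\kappa Y .
\]
Then $\E|u^TD_0|=\sqrt{u^T\Sigma u}$ and $\Phi(\Sigma)=\E(D_0D_0^T/\|D_0\|)$. Jensen's inequality gives $\sum_i(\E|Y_i|)^2\le(\E\|Y\|)^2\le\E\|Y\|^2$, that is,
\begin{equation}\label{eq:tau}
\sqrt{\tr\Sigma}\le\tau\le\kappa\sqrt{\tr\Sigma}.
\end{equation}
The first lemma contains the classical linear formula in Gaussian form.

\begin{lemma}\label{lem:gauss}
We have
\begin{equation}\label{eq:lin}
\Delta=\kappa\,\E\big[\{h_F(G)-\sqrt{G^T\Sigma G}\}(GG^T-I)\big].
\end{equation}
If $\delta(F,\Sigma)\le\eps$, then $\|\Delta\|_2\le\sqrt\pi\,\eps\tau$, and for every positive semidefinite $M$,
\begin{equation}\label{eq:transfer}
\Big|\E\sqrt{D^TMD}-\E\sqrt{D_0^TMD_0}\Big|\le\eps\,\E\sqrt{D_0^TMD_0}.
\end{equation}
In particular $|\tr\Delta|\le\eps\tau$.
\end{lemma}

\noindent{\bf Proof}. For every $x$,
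\[
\frac{xx^T}{\|x\|}=\kappa\E\{|G^Tx|(GG^T-I)\},\qquad \sqrt{x^TMx}=\kappa\E|(M^{1/2}G)^Tx| .
\]
By rotation and scaling, the first identity reduces to $\kappa\E\{|G_1|(G_1^2-1)\}=1$. Apply both identities to $x=D$ and $x=D_0$, with an independent copy of $G$. Fubini's theorem gives \eqref{eq:lin} and \eqref{eq:transfer}. For symmetric $B$ the variance of $G^TBG$ is $2\|B\|_2^2$. Hence \eqref{eq:lin} and the Cauchy--Schwarz inequality give $|\tr(B\Delta)|\le\kappa\eps\sqrt{2\tr\Sigma}\,\|B\|_2$. Take $B=\Delta$ and use \eqref{eq:tau}. The last claim is \eqref{eq:transfer} with $M=I$. \hfill$\square$

\begin{lemma}\label{lem:cheb}
Let $p\ge2$ be even. For $f\in C[-1,1]$, let $\mathcal If$ be the polynomial of degree less than $p$ that interpolates $f$ at the zeros of the Chebyshev polynomial $T_p$. Put
\[
Lf=(\mathcal If)'(0),\qquad Rf=(-1)^{p/2}\{(\mathcal If)(0)-f(0)\}.
\]
Then $|Lf|\le p\|f\|_\infty$ and $|Rf|\le(p+1)\|f\|_\infty$. Moreover, for $f_t(b)=\sqrt{1+tb}$ with $|t|\le1$,
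\begin{equation}\label{eq:sign}
|t/2-Lf_t|\le Rf_t\le|t|^p .
\end{equation}
\end{lemma}

\noindent{\bf Proof}. Let $b_1,\dots,b_p$ be the zeros. We have $T_p(0)=(-1)^{p/2}$, $T_p'(0)=0$ and $|T_p'(b_j)|\ge p$. The expansion $\prod_j(1-b/b_j)=T_p(b)/T_p(0)=1-p^2b^2/2+\cdots$ gives $\sum_jb_j^{-2}=p^2$. The Lagrange polynomials $l_j(b)=T_p(b)/\{T_p'(b_j)(b-b_j)\}$ satisfy $|l_j(0)|\le|l_j'(0)|\le1/(pb_j^2)$. Summing over $j$ proves the two norm bounds.

For real $z$ with $|z|>1$, let $g_z(b)=1/(1-b/z)$. The function $g_z\{1-T_p/T_p(z)\}$ is a polynomial of degree $p-1$ that agrees with $g_z$ at each $b_j$. So $g_z-\mathcal Ig_z=g_zT_p/T_p(z)$, and
\[
Rg_z=-\frac1{T_p(z)},\qquad |g_z'(0)-Lg_z|=\frac1{|z|T_p(z)},
\]
where $T_p(z)\ge|z|^p>0$ because $p$ is even. The case $t=0$ of \eqref{eq:sign} is trivial. For $t\ne0$, the formula $\sqrt x=\pi^{-1}\int_0^\infty x(x+s)^{-1}s^{-1/2}ds$ gives
\[
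f_t(b)=\frac1\pi\int_0^\infty\Big\{1-\frac{s}{1+s}\,g_{z(s)}(b)\Big\}\frac{ds}{\sqrt s},\qquad z(s)=-\frac{1+s}{t}.
\]
We may differentiate under the integral at $b=0$, and both $L$ and $R$ annihilate constants. Therefore
\[
|f_t'(0)-Lf_t|\le\frac1\pi\int_0^\infty\frac{\sqrt s\,ds}{(1+s)T_p(z(s))}=Rf_t .
\]
Finally $T_p(z(s))\ge s|t|^{-p}$, so $Rf_t\le|t|^p\pi^{-1}\int_0^\infty s^{-1/2}(1+s)^{-1}ds=|t|^p$. \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{thm:upper}}. Lemma \ref{lem:gauss} gives
\begin{equation}\label{eq:rootd}
\|\Delta\|_1\le\sqrt d\,\|\Delta\|_2\le\sqrt{\pi d}\,\eps\tau .
\end{equation}
Let $r=r(\Sigma)$ and $J=1+\ell/\log(r+\ell)$, and let $p$ be the least even integer with $p\ge14^4J$. It remains to show that $\|\Delta\|_1\le Cp\eps\tau$. By \eqref{eq:rootd} we may assume that $m:=p^2<d$. After a rotation, $\Sigma$ is diagonal with $\lambda_1\ge\dots\ge\lambda_d$.

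{\em Step 1: reduction to a Gaussian remainder.} Let $B$ be symmetric with $\|B\|\le1$, and put $t(x)=x^TBx/\|x\|^2$, $t(0)=0$. For $|b|\le1$ define
\[
\varphi(b)=\E\sqrt{D^T(I+bB)D}=\E\{\|D\|f_{t(D)}(b)\},
\]
and define $\varphi_0$ in the same way from $D_0$. By \eqref{eq:transfer}, $\|\varphi-\varphi_0\|_\infty\le\sqrt2\,\eps\tau$. Taking expectations in \eqref{eq:sign}, with weights $\|D\|$ and $\|D_0\|$, gives
\[
|\tfrac12\tr(B\Sigma_g)-L\varphi|\le R\varphi,\qquad |\tfrac12\tr\{B\Phi(\Sigma)\}-L\varphi_0|\le R\varphi_0 .
\]
The bound $R\varphi$ is linear in $\varphi$, so it can in turn be compared with $R\varphi_0$:
\[
\tfrac12|\tr(B\Delta)|\le|L(\varphi-\varphi_0)|+|R(\varphi-\varphi_0)|+2R\varphi_0\le\sqrt2(2p+1)\eps\tau+2R\varphi_0 .
\]
By \eqref{eq:sign}, the Cauchy--Schwarz inequality and \eqref{eq:tau}, $R\varphi_0\le\kappa\tau\{\E\,t(Y)^{2p}\}^{1/2}$. Thus
\begin{equation}\label{eq:step1}
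|\tr(B\Delta)|\le\tau\big[8p\eps+6\{\E\,t(Y)^{2p}\}^{1/2}\big].
\end{equation}

{\em Step 2: removal of the leading directions.} Let $P$ be the projection onto the coordinates $m+1,\dots,d$. For $B$ as above, put $\beta=\tr(PBP\Sigma)/\tr(P\Sigma)\in[-1,1]$ and write
\[
B=\beta I+B_1+2B_2,\qquad B_2=\tfrac12P(B-\beta I)P .
\]
The matrix $B_1$ consists of the first $m$ rows and columns of $B-\beta I$. Each of these has length at most $2$, so $\|B_1\|_2^2\le8m$. Lemma \ref{lem:gauss} gives
\begin{equation}\label{eq:step2}
|\tr\{(\beta I+B_1)\Delta\}|\le(1+\sqrt{8\pi}\,p)\eps\tau .
\end{equation}
The remaining matrix satisfies $\|B_2\|\le1$ and $\tr(B_2\Sigma)=0$.

{\em Step 3: the remainder for $B_2$.} Let $a_i=\min(\lambda_i/\lambda_m,1)$ and $s=\sum_ia_i$. Since $a_i=1$ for $i\le m$ and $a_i\ge\lambda_i/\lambda_1$ for all $i$, we have $s\ge\max(p^2,r)$. Put $N=\diag(\sqrt{a_i})B_2\diag(\sqrt{a_i})$ and $W=G^TNG$. Then $\tr N=0$, $\|N\|\le1$ and $\|N\|_2^2\le s$. The function $t$ associated with $B_2$ satisfies
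\[
|t(Y)|\le\min\Big\{1,\ \frac{|W|}{\sum_ia_iG_i^2}\Big\}.
\]
For $\theta>0$ we have $\E\exp(-\theta\sum a_iG_i^2)\le\exp(-\theta s+\theta^2s)$. Markov's inequality with $\theta=1/4$ gives
\[
\Pr\Big(\sum_ia_iG_i^2\le s/2\Big)\le e^{-s/16}\le(16p/s)^p .
\]
Since $-\frac12\log(1-2y)-y\le2y^2$ for $|y|\le1/4$, diagonalizing $N$ gives $\E e^{\theta W}\le e^{2\theta^2s}$ for $|\theta|\le1/4$. Take $\theta=\sqrt{p/(8s)}\le1/4$ and use $x^{2p}\le(2p)^{2p}\cosh x$. This yields $\E W^{2p}\le e^{p/4}(32ps)^p$. Consequently
\[
\E\,t(Y)^{2p}\le(2/s)^{2p}\E W^{2p}+(16p/s)^p\le(196p/s)^p\le(14s^{-1/4})^{2p}.
\]
As $s\ge p^2\ge14^8$, the last expression is at most $s^{-p/4}$.

We claim that $s^2\ge r+\ell$. If $r\ge\ell$, then $s^2\ge2r$. If $r<\ell$, then $J\ge\ell/\log(2\ell)\ge\sqrt{\ell/2}$, so $s\ge p^2\ge\ell$ and $s^2\ge2\ell$. This proves the claim, and therefore
\[
\{\E\,t(Y)^{2p}\}^{1/2}\le s^{-p/8}\le\exp\{-p\log(r+\ell)/16\}\le e^{-\ell}\le\eps .
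\]
Apply \eqref{eq:step1} to $B_2$ and combine it with \eqref{eq:step2}. We obtain $|\tr(B\Delta)|\le(22p+13)\eps\tau$. The supremum of the left side over $B$ is $\|\Delta\|_1$, which proves \eqref{eq:main}. Letting $\eps\to0$ gives the last assertion. \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{thm:lower}}. Write $K=K(d,r,\eps)$. If $K<1100$, take $\Sigma=I$ and $F=\mathcal N(0,\frac\pi4(1+\eps)^2I)$. The defect is $\eps$ and $\Sigma_g=(1+\eps)\Phi(I)$, which suffices. Assume from now on that $K\ge1100$.

{\em Step 1: parameters.} Let $k$ be the largest odd integer not exceeding $K/100$, so that $k\ge11$ and $k\ge K/200$. Put $m=\max(\lceil r\rceil,16k^2)$ and $N=(6m)^k$. Since $K^2\le d$, we have $m\le d$. Since $K\le2\ell/\log(r+\ell)$, we have $k\log(r+\ell)\le\ell/50$. It follows that $4k\le\ell$, then that $m\le(r+\ell)^2$, and then that $4k\log m\le8\ell/50\le\log(1/\eps)$. As $m\ge44^2$,
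\begin{equation}\label{eq:small}
28\sqrt m\,N^2\eps\le m^{4k}\eps\le1 .
\end{equation}

{\em Step 2: the distribution.} Let $B$ be an $m\times m$ diagonal matrix with $\lfloor m/2\rfloor$ entries $1$, as many entries $-1$, and one zero if $m$ is odd. Because $k$ is odd, $S(t)=\sin(k\arcsin t)=\pm T_k(t)$ is a polynomial. Let $u'$ denote the first $m$ coordinates of $u\in\R^d$. Then
\[
P(u)=\|u'\|^{2k}S\big(u'^TBu'/\|u'\|^2\big)
\]
is a homogeneous polynomial of degree $2k$ with $|P(u)|\le\|u'\|^{2k}$. Let $\gamma$ be the standard normal density on $\R^d$, and put $Q=P(\partial)\gamma/\gamma$. This is the orthogonal projection of $P$ in $L^2(\gamma)$ onto the span of the Hermite polynomials of total degree $2k$. Hence $\E Q(G)=0$ and
\[
\|Q\|_{L^2}\le\|P\|_{L^2}\le(m+4k)^k\le(2m)^k .
\]
Gaussian hypercontractivity states that $\|f\|_{L^4}\le3^{j/2}\|f\|_{L^2}$ for polynomials of degree $j$ (Janson, 1997, Chapter 5). Thus $\|Q\|_{L^4}\le N$.

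Let $\psi(y)=\E|y+\sqrt2G_1|$, so that $\psi''(y)=\pi^{-1/2}e^{-y^2/4}$. For a unit vector $u$ and an independent copy $\tilde G$ of $G$, integration by parts gives
\begin{equation}\label{eq:ridge}
\E\{|u^T(G-\tilde G)|Q(G)\}=P(\partial_x)\psi(u^Tx)\big|_{x=0}=aP(u),
\end{equation}
where $a=\psi^{(2k)}(0)=\Gamma(k-\frac12)/\pi\ge1$. Put $\eta=\eps/(4\sqrt\pi a)\le\eps/2$, and note that $\eta N\le1$ by \eqref{eq:small}. Let $Z$ have the probability density
\[
(1+v)\gamma=\frac{(1+\eta Q)^2}{1+\eta^2\|Q\|_{L^2}^2}\,\gamma .
\]
We have
\[
v-2\eta Q=\eta^2\,\frac{Q^2-\|Q\|_{L^2}^2(1+2\eta Q)}{1+\eta^2\|Q\|_{L^2}^2},
\]
so $\|v-2\eta Q\|_{L^2}\le4\eta^2N^2$ and $\|v\|_{L^2}\le6\eta N$. Expand the product in
\[
\E|u^T(Z_1-Z_2)|=\E\big[|u^T(G-\tilde G)|\{1+v(G)\}\{1+v(\tilde G)\}\big].
\]
By \eqref{eq:ridge} and the Cauchy--Schwarz inequality, this differs from $2/\sqrt\pi+4\eta aP(u)$ by at most $\sqrt2(8+36)\eta^2N^2$. So for $W=\sqrt\pi Z/2$ and unit $u$,
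\begin{equation}\label{eq:hW}
\E|u^T(W_1-W_2)|=1+\frac\eps2P(u)+\rho(u),\qquad|\rho(u)|\le14\eps^2N^2\le\frac{\eps}{2\sqrt m}.
\end{equation}
In particular, the defect of $W$ with respect to $I_d$ is at most $\eps$.

{\em Step 3: the error.} In this step $G$ and $U$ are $m$-dimensional. Let $\Delta'=\Sigma_g(W')-\Phi(I_m)$ and $t=U^TBU$. We use \eqref{eq:lin} and \eqref{eq:hW}, together with $\tr B=0$, $\tr\Phi(I_m)=\kappa\E\|G\|$ and $\E\|G\|^3=(m+1)\E\|G\|$. They give
\[
\frac{\tr(B\Delta')}{\tr\Phi(I_m)}=(m+1)\,\E\Big\{\frac\eps2\,tS(t)+t\rho(U)\Big\}.
\]
The moments of $G^TBG=\|G\|^2t$ give
\[
\E t^2=\frac{2\tr B^2}{m(m+2)}\in\Big[\frac1{m+1},\frac2{m+2}\Big],
\]
\[
\E t^4=\frac{12(\tr B^2)^2+48\tr B^4}{m(m+2)(m+4)(m+6)}\le\frac{12}{m(m+1)}.
\]
We have $t\le\arcsin t\le\pi t/2$ on $[0,1]$, and $\sin y\ge y-y^3/6$ for $y\ge0$. Hence $tS(t)\ge kt^2-\frac23k^3t^4$ on $[-1,1]$, and
\[
(m+1)\E\{tS(t)\}\ge k-8k^3/m\ge k/2 .
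\]
Also $(m+1)\E|t\rho(U)|\le\eps(m+1)/\sqrt{2m(m+2)}\le\eps$. Since $\|B\|=1$,
\begin{equation}\label{eq:strict}
\frac{\|\Delta'\|_1}{\|\Phi(I_m)\|_1}\ge\eps\Big(\frac k4-1\Big)>\frac{\eps k}8\ge\frac{\eps K}{1600}.
\end{equation}

Finally let $A=\diag(I_m,\omega I_{d-m})$ with $0<\omega\le1$, and put $X=AW$ and $\Sigma=A^2$. Then $r(\Sigma)\ge m\ge r$, and $\delta(F,\Sigma)\le\eps$ by affine invariance. As $\omega\to0$, dominated convergence shows that $\Sigma_g(X)$ and $\Phi(\Sigma)$ tend to $\Sigma_g(W')$ and $\Phi(I_m)$, padded with zeros. Since \eqref{eq:strict} is strict, a sufficiently small $\omega$ gives the result. \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{thm:char}}. Theorem \ref{thm:upper} and affine invariance show that (a) implies (b), and (b) implies (c) by \eqref{eq:Phi}. For the remaining implication we follow the spherical harmonics method used to prove injectivity of the cosine transform (Schneider, 2014).

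Assume (c), and relabel so that $(i,j)=(1,2)$ and $\lambda_1<\lambda_2$. Let $Z=\Lambda^{-1/2}V^TD$, and define an even finite nonzero measure $\mu$ on the unit sphere by $\int f\,d\mu=\E\{\|Z\|f(Z/\|Z\|)\}$. Taking $A=V\Lambda^{1/2}O\Lambda^{-1/2}V^T$ with $O$ orthogonal, we get
\begin{equation}\label{eq:annih}
\int g(Ox)\,\mu(dx)=0\quad\text{for all }O,\qquad g(x)=\frac{x_1x_2}{\sqrt{x^T\Lambda x}} .
\end{equation}

Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$. We show that $g$ is not orthogonal to $\mathcal H_{2l}$ for any $l\ge1$. Write $(x_1,x_2)=\rho(\cos\theta,\sin\theta)$, and fix $\rho>0$ and the other coordinates. Then $x^T\Lambda x=a-b\cos2\theta$ with $a>b>0$, and $\partial_\theta\sqrt{x^T\Lambda x}=(\lambda_2-\lambda_1)g$. Therefore
\[
\int_0^{2\pi}g\sin(2l\theta)\,d\theta=-\frac{2l}{\lambda_2-\lambda_1}\int_0^{2\pi}\sqrt{a-b\cos2\theta}\,\cos(2l\theta)\,d\theta>0 .
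\]
Indeed, all nonconstant Taylor coefficients of $\sqrt{1-y}$ are negative, while $\int_0^{2\pi}\cos^n(2\theta)\cos(2l\theta)d\theta$ is nonnegative for all $n$ and positive for $n=l$. So $g$ has a positive inner product with $\rho^{2l}\sin(2l\theta)\in\mathcal H_{2l}$.

The spaces $\mathcal H_l$ are irreducible and pairwise inequivalent under the orthogonal group. Hence the projection of $g$ onto $\mathcal H_{2l}$ is a multiple of the average of the functions $g(O\,\cdot)$ weighted by the character of $\mathcal H_{2l}$, and it also satisfies \eqref{eq:annih}. This projection is nonzero, so its orthogonal images span $\mathcal H_{2l}$. Thus $\mu$ annihilates $\mathcal H_{2l}$ for all $l\ge1$. Being even, it also annihilates the harmonics of odd degree. So $\mu$ is a multiple of the uniform measure, and $\E|u^TZ|$ is proportional to $\|u\|$. This is (a). \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{thm:conv}}. Both $\vartheta$ and $\delta_*$ are affine invariant, so let $\Sigma=I$. Let $h_+$ and $h_-$ be the maximum and minimum of $h_F$ on the unit sphere. Then $\delta_*=(h_+-h_-)/(h_++h_-)$, and the infimum is attained at some $c$.

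The second inequality is trivial if $\delta_*\ge1/2$. Otherwise $\tr\Sigma_g(AX)\ge\frac12\tr\Phi(cAA^T)$ by Lemma \ref{lem:gauss}. As $\Phi(cAA^T)$ commutes with $AA^T$, the inequality follows from Theorem \ref{thm:upper}.

For the first inequality, rotate so that $h_+$ and $h_-$ are attained in the plane of the first two coordinates. Write these coordinates of $D$ as $\rho(\cos\psi,\sin\psi)$, and put $M=\E\rho\le2h_+$. For $y\ge0$ define
\[
H(y,\alpha)=\E\big\{\rho\sqrt{\cosh y+\cos(2\psi-\alpha)}\big\}.
\]
Then $H(0,\alpha)=\sqrt2\,h_F(\cos\frac\alpha2,\sin\frac\alpha2,0,\dots,0)$. Let $A$ be the matrix that rotates the plane by $-\alpha/2$, multiplies its two coordinates by $\sqrt{\cosh y+1}$ and $\sqrt{\cosh y-1}$, and annihilates the other coordinates. Then $AA^T=\diag(\cosh y+1,\cosh y-1,0,\dots,0)$. For $y>0$ the matrix $\Sigma_g(AX)$ has trace $H$ and $(1,2)$ entry $H_\alpha\sinh y$, where subscripts denote derivatives. So \eqref{eq:theta} reads $4|H_\alpha|\sinh y\le\vartheta H(\cosh y+1)$, and
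\begin{equation}\label{eq:Ha}
|H_\alpha|\le C\vartheta M/y\qquad(0<y\le2).
\end{equation}

Direct differentiation of $\sqrt{\cosh y+\cos\alpha}$ shows that, for $y>0$, $H$ is a smooth solution of
\begin{equation}\label{eq:pde}
w_{yy}+w_{\alpha\alpha}-w_y\coth y+w/4=0 .
\end{equation}
The functions $H_\alpha$ and $E=H-(2\pi)^{-1}\int_0^{2\pi}H\,d\alpha$ are solutions as well. By \eqref{eq:Ha}, $|E|\le C\vartheta M/y$ for $0<y\le2$.

For $0<y\le1$, dilate the disc of radius $y/2$ about $(y,\alpha)$ by the factor $1/y$. Equation \eqref{eq:pde} becomes the Laplacian plus lower order terms whose coefficients are bounded in $C^1$, uniformly in $y$. The interior Schauder estimate (Gilbarg and Trudinger, 2001, Theorem 6.2) therefore gives $\|\nabla w(y,\alpha)\|\le Cy^{-1}\sup|w|$ for every solution $w$, with the supremum over the disc. Applied to $H_\alpha$ and $E$, it gives $|E_{\alpha\alpha}|\le C\vartheta M/y^2$ for $0<y\le1$, and $|E_y(1,\alpha)|\le C\vartheta M$. By \eqref{eq:pde},
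\[
\Big|\partial_y\frac{E_y}{\sinh y}\Big|=\frac{|E_{\alpha\alpha}+E/4|}{\sinh y}\le\frac{C\vartheta M}{y^3}.
\]
Integrating from $y$ to $1$ gives $|E_y|\le C\vartheta M/y$. A second integration gives $|E(y,\alpha)|\le C\vartheta M\log(e/y)$.

Finally, $0\le H(y,\alpha)-H(0,\alpha)\le M\sqrt{\cosh y-1}\le My$ for $y\le1$. Hence
\[
h_+-h_-\le\sqrt2\sup_\alpha|E(0,\alpha)|\le Ch_+\{\vartheta\log(e/y)+y\}.
\]
Take $y=\vartheta$, or let $y\to0$ if $\vartheta=0$. \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Corollary \ref{cor:pca}}. Let $Q=\sum_l\lambda_lG_l^2$. For $i\ne j$ and $t>0$,
\[
\E\{(\lambda_iG_i^2-\lambda_jG_j^2)e^{-tQ}\}
=\frac{(\lambda_i-\lambda_j)\,\E e^{-tQ}}{(1+2t\lambda_i)(1+2t\lambda_j)}
=(\lambda_i-\lambda_j)\E(G_i^2G_j^2e^{-tQ}).
\]
Integration against $t^{-1/2}dt$ gives $\phi_i-\phi_j=\kappa(\lambda_i-\lambda_j)\E(G_i^2G_j^2Q^{-1/2})$. Under the probability weight $G_i^2G_j^2$, the mean of $Q$ is at most $3\tr\Sigma$. By Jensen's inequality, the numbers $\phi_i-a\lambda_i$ with $a=\kappa/\sqrt{3\tr\Sigma}$ are ordered like the $\lambda_i$. So $\Pi$ maximizes $\tr[\{\Phi(\Sigma)-a\Sigma\}\,\cdot\,]$ over orthogonal projections of rank $q$, while $\Pi_g$ maximizes $\tr(\Sigma_g\,\cdot\,)$. Thus
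\begin{align*}
0\le a\tr\{\Sigma(\Pi-\Pi_g)\}&\le\tr\{\Phi(\Sigma)(\Pi-\Pi_g)\}\\
&\le\tr\{\Delta(\Pi_g-\Pi)\}\le\min\{\|\Delta\|_1,\sqrt{2q}\,\|\Delta\|_2\}.
\end{align*}
By \eqref{eq:tau}, $\tau/a\le\sqrt3\tr\Sigma$. Theorem \ref{thm:upper} and Lemma \ref{lem:gauss} complete the proof. \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Corollary \ref{cor:sum}}. For a standardized sum of $N$ independent copies of a centered variable $\zeta$, the $L^1$ Wasserstein distance to $\mathcal N(0,1)$ is at most $N^{-1/2}\E|\zeta|^3/(\E\zeta^2)^{3/2}$ (Goldstein, 2010). For $\zeta=u^T(\xi_1-\xi_2)$ this is at most $2\sqrt2\beta/\sqrt N$. The absolute value is $1$-Lipschitz and has normal mean $1/\kappa$. Hence $\delta(F,\Sigma)\le2\sqrt2\kappa\beta/\sqrt N\le4\beta/\sqrt N$. Now apply Theorem \ref{thm:upper}, noting that $\beta\ge1$. \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Corollary \ref{cor:sample}}. Let $\tilde F$ be the empirical distribution of the points $nX_i/(n-1)$. The GCM of its image under $A$ is $\hat\Sigma_g(A)$, and $h_{\tilde F}(u)$ is the $U$-statistic with kernel $|u^T(x_1-x_2)|$. Write this statistic as an average, over permutations, of means of $N=\lfloor n/2\rfloor\ge n/3$ independent terms. Let $D^{(1)},\dots,D^{(N)}$ be independent copies of the symmetric vector $D$. Symmetrization and the contraction principle each cost a factor $2$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), so
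\[
\E\sup_{u^T\Sigma u=1}|h_{\tilde F}(u)-h_F(u)|\le4\,\E\Big\|\frac1N\sum_{i=1}^N\Sigma^{-1/2}D^{(i)}\Big\|\le10\sqrt{\frac{\tr\{\Sigma^{-1}\Cov(X)\}}n}.
\]
By Markov's inequality, $\delta(\tilde F,\Sigma)\le\eps$ with probability at least $1-\alpha$. On this event, apply Theorem \ref{thm:upper} to every nonsingular linear image of $\tilde F$. Its proof remains valid if $\tilde F$ is a point mass. \hfill$\square$

\section*{References}
\begin{description}
\item Bourgain, J. and Lindenstrauss, J. (1988). Projection bodies. {\em Lecture Notes in Math.} 1317, 250--270.
\item Dang, X., Sang, H. and Weatherall, L. (2016). Gini covariance matrix and its affine equivariant version. arXiv:1610.07925.
\item D\"urre, A., Tyler, D. E. and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. {\em Statist. Probab. Lett.} 111, 80--85.
\item Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.
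\item Giannopoulos, A., Milman, V. and Rudelson, M. (2000). Convex bodies with minimal mean width. {\em Lecture Notes in Math.} 1745, 81--93.
\item Gilbarg, D. and Trudinger, N. S. (2001). {\em Elliptic Partial Differential Equations of Second Order}. Springer.
\item Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. {\em Ann. Probab.} 38, 1672--1689.
\item Hug, D. and Schneider, R. (2002). Stability results involving surface area measures of convex bodies. {\em Rend. Circ. Mat. Palermo (2) Suppl.} 70, 21--51.
\item Janson, S. (1997). {\em Gaussian Hilbert Spaces}. Cambridge University Press.
\item Ledoux, M. and Talagrand, M. (1991). {\em Probability in Banach Spaces}. Springer.
\item Li, W., Wang, Q., Yao, J. and Zhou, W. (2019). On eigenvalues of a high-dimensional spatial-sign covariance matrix. arXiv:1901.10549.
\item Marden, J. I. (1999). Some robust estimates of principal components. {\em Statist. Probab. Lett.} 43, 349--359.
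\item Molchanov, I., Schmutz, M. and Stucki, K. (2014). Invariance properties of random vectors and stochastic processes based on the zonoid concept. {\em Bernoulli} 20, 1210--1233.
\item Raymaekers, J. and Rousseeuw, P. (2019). A generalized spatial sign covariance matrix. {\em J. Multivariate Anal.} 171, 94--111.
\item Schneider, R. (2014). {\em Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.
\item Taskinen, S., Koch, I. and Oja, H. (2012). Robustifying principal component analysis with spatial sign vectors. {\em Statist. Probab. Lett.} 82, 765--774.
\end{description}

\end{document}
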